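\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\lmin}{\underline{\lambda}}

\begin{document}

\title{Integral-Type Event-Triggered Model Predictive Control: Short Proofs of Feasibility and of a Corrected Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the feasibility and stability theorems of Sun, Chen and Shi for integral-type event-triggered model predictive control (MPC) of Lipschitz nonlinear systems with bounded additive disturbance. The feasibility theorem is proved at full strength from one Gronwall estimate and convexity. The stability theorem is shown to be false as stated: a smooth scalar plant meets all its hypotheses, yet the state neither enters the terminal constraint set nor approaches the claimed limit set. A corrected theorem is derived from two inequalities for the optimal cost. With positive definite weights, the feasibility conditions alone give exponential convergence to an ellipsoid whose radius is proportional to the disturbance bound. Finite-time entry into the terminal set follows from the original stability condition and one added inequality, which can be relaxed by at most a constant factor. For a fixed design and a sufficiently small disturbance bound, the originally claimed limit on the squared state norm is recovered as well.
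\end{abstract}

\section{Introduction}
Event-triggered model predictive control (ET-MPC) saves computation and communication by following an optimized input until the prediction behind it becomes too inaccurate. Sun, Chen and Shi~\cite{sun} measure this inaccuracy by the integral of the prediction error, and they confine the predicted state to a linearly shrinking ellipsoid. Their main results are a feasibility theorem and a stability theorem~\cite[Theorems~2 and~3]{sun}. The latter asserts that the state enters the terminal set in finite time and converges to an explicit neighborhood of the origin.

The analysis of such schemes goes back to the terminal feedback constructions of Michalska and Mayne~\cite{michalska} and Chen and Allg\"ower~\cite{chen}. Two approaches are relevant here. (1)~{\bf Decrease of the optimal cost.} This approach was applied to ET-MPC in~\cite{eqtami} and by Li and Shi~\cite{li}, whose robustness constraint and lower bound on the inter-execution time are the direct precursors of~\cite{sun}. For time-triggered MPC, Yu et al.~\cite{yu} proved that the scheme of~\cite{chen} tolerates small disturbances. Liao-McPherson et al.~\cite{liao} used the square root of the optimal cost as a Lyapunov function for perturbed linear discrete-time MPC. (2)~{\bf Decrease of the time to reach the terminal set.} Hashimoto et al.~\cite{hashimoto} obtained a short stability proof in this way. Their controller shortens its horizon and eventually switches to a local feedback, so the argument does not apply to the scheme of~\cite{sun}.

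In this paper, we keep the controller of~\cite{sun} and simplify its analysis. We do not prove its stability theorem as stated, because that statement is false. There are three contributions. 1)~The feasibility theorem is proved under its original hypotheses. The prediction error is bounded once over the whole horizon, with no reference to the triggering rule. This removes the step of~\cite{sun} that converts an integral error into a pointwise one (Lemma~2 and Corollary~1 there). 2)~For positive definite weights, two cost inequalities give a corrected stability theorem. Exponential convergence to an ellipsoid, with a corrected radius, needs only the feasibility conditions. Finite-time entry is proved under the original stability condition and one added inequality. 3)~A counterexample shows that both corrections are needed. No result proved in~\cite{sun} is used.

The tools are known ones. The candidate input is that of~\cite{michalska,chen}, and Gronwall estimates of the prediction error are standard~\cite{li,hashimoto}. The square root of the cost is used as in~\cite{liao}. Bounding the tail of an optimal cost by switching to a stabilizing input at an intermediate time is familiar from MPC without terminal constraints~\cite{grimm}.

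Sections~\ref{sec:problem} and~\ref{sec:scheme} recall the plant and the controller. Section~\ref{sec:main} proves feasibility and stability. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion} concludes.

\noindent\textbf{Notations:} We write $\norm{x}$ for the Euclidean norm and $\norm{x}_S=\sqrt{x^\top Sx}$. The extreme eigenvalues of a symmetric matrix $S$ are $\lmin(S)$ and $\lmax(S)$, and $S\succ0$ means $\lmin(S)>0$. With $P$ fixed below, $\Omega(a)=\{x:\norm{x}_P\le a\}$.

\section{Problem Formulation}\label{sec:problem}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u)+\omega,\qquad u(t)\in\Ucal,\quad \norm{\omega(t)}\le\rho,
\end{equation}
where $\rho>0$ and $\Ucal$ is a compact set containing the origin. The map $f$ is twice continuously differentiable, $f(0,0)=0$, and $f(\cdot,u)$ has Lipschitz constant $L$ for each $u\in\Ucal$. This constant may refer to either $\norm{\cdot}$ or $\norm{\cdot}_P$; our proofs cover both cases. The \emph{nominal} system is~\eqref{eq:plant} with $\omega=0$, and $(A,B)$ is its linearization at the origin.

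\begin{assumption}\label{ass:K}
The matrix $A+BK$ is Hurwitz for some $K$.
\end{assumption}

Given weights $Q,R\succ0$, put
\[
\ell(x,u)=\norm{x}_Q^2+\norm{u}_R^2,\qquad Q^*=Q+K^\top RK.
\]
The terminal ingredients of the controller come from the following classical result.

\begin{lemma}\label{lem:terminal}
(\cite[Lemma~1 and its proof]{chen}) Let Assumption~\ref{ass:K} hold and let $0$ be interior to $\Ucal$. Take $\kappa>0$ such that $A_\kappa=A+BK+\kappa I$ is Hurwitz, and let $P\succ0$ solve $A_\kappa^\top P+PA_\kappa=-Q^*$. Then there is $\epsilon>0$ such that, for all $x\in\Omega(\epsilon)$,
\begin{equation}\label{eq:terminal}
Kx\in\Ucal,\qquad 2x^\top Pf(x,Kx)\le-\ell(x,Kx).
\end{equation}
\end{lemma}

As in~\cite{sun}, we fix $K$, $P$ and $\epsilon$ satisfying~\eqref{eq:terminal}. A nominal trajectory that starts in $\Omega(\epsilon)$ and uses $u=Kx$ then obeys
\begin{gather}
\norm{x(s)}_P\le e^{-q^*s/2}\norm{x(0)}_P,\qquad q^*=\lmin(Q^*)/\lmax(P),\label{eq:decay}\\
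\int_0^s\ell(x,Kx)\dd t+\norm{x(s)}_P^2\le\norm{x(0)}_P^2.\label{eq:tail}
\end{gather}

\section{Integral-Type Event-Triggered MPC}\label{sec:scheme}
\subsection{Optimization Problem}
Fix a horizon $T>0$, a contraction rate $M$, and $\alpha,\beta\in(0,1)$. Write
\[
r=\alpha\epsilon,\qquad \tau=\beta T,\qquad w=\rho\lmax(\sqrt P).
\]
As in~\cite{sun}, we require $L\tau>1$. At the sampling instant $t_k$, with time $s$ measured from $t_k$, the controller solves
\begin{equation}\label{eq:ocp}
J_k=\min_{\hat u}\ \int_0^T\ell(\hat x,\hat u)\dd s+\norm{\hat x(T)}_P^2
\end{equation}
over nominal trajectories with $\hat x(0)=x(t_k)$, $\hat u(s)\in\Ucal$ and
\begin{equation}\label{eq:funnel}
\norm{\hat x(s)}_P\le b(s):=r+(M-1)r(1-s/T)
\end{equation}
for $s\in[0,T]$. The terminal set is thus $\Omega(r)$. The scheme presupposes that the minimum is attained whenever the problem is feasible. In the proofs, $(\hat x,\hat u)$ denotes the minimizer selected at $t_k$.

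\subsection{Triggering Mechanism and Closed-Loop System}
The plant receives $u(t_k+s)=\hat u(s)$ until the instant $t_{k+1}=t_k+\min\{H_k,T\}$, where
\[
H_k=\inf\Big\{h>0:\int_0^h\norm{x(t_k+s)-\hat x(s)}_P\dd s=\delta\Big\}
\]
and $\inf\emptyset=\infty$. The triggering level of~\cite{sun} is
\[
\delta=w\int_0^\tau se^{Ls}\dd s=\frac{w}{L^2}\big[(L\tau-1)e^{L\tau}+1\big].
\]
The conditions of~\cite{sun} involve the two constants
\[
d=\frac{L^2\tau}{L\tau-1}\,\delta,\qquad D=e^{L(T-\tau)}d,
\]
both proportional to $\rho$. The next lemma is our only estimate of the effect of the disturbance.

\begin{lemma}\label{lem:error}
Let $y$ solve~\eqref{eq:plant} on $[0,T]$ with $y(0)=\hat x(0)$, input $\hat u$, and any disturbance bounded by $\rho$. Then $\norm{y-\hat x}_P$ is at most $d/2$ on $[0,\tau]$ and at most $D/2$ on $[0,T]$. Moreover, $\tau\le t_{k+1}-t_k\le T$.
\end{lemma}
\begin{IEEEproof}
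Apply Gronwall's inequality in the norm to which $L$ refers, and use $\norm{\cdot}_P\le\lmax(\sqrt P)\norm{\cdot}$. This gives
\begin{equation}\label{eq:gronwall}
\norm{y(s)-\hat x(s)}_P\le\frac wL(e^{Ls}-1)\le wse^{Ls}.
\end{equation}
Hence the triggering integral cannot reach $\delta$ before $s=\tau$. With $a=L\tau>1$, we have
\[
d=\frac wLe^a\Big(a+\frac{ae^{-a}}{a-1}\Big)\ge\frac{2w}{L}e^a.
\]
The inequality is clear for $a\ge2$, and for $a<2$ it follows from $ae^{-a}>2e^{-2}>\frac14\ge(2-a)(a-1)$. Consequently $D\ge2we^{LT}/L$, and~\eqref{eq:gronwall} yields both error bounds.
\end{IEEEproof}

\section{Main Results}\label{sec:main}
\subsection{Feasibility Analysis}
Suppose that~\eqref{eq:ocp} is feasible at $t_k$, and let $h=t_{k+1}-t_k$. Define a single continuous curve $y$ on $[0,T+h]$ as follows.
\begin{itemize}
\item On $[0,h]$, it is the actual state $x(t_k+s)$.
\item On $[h,T]$, it follows the nominal system with input $\hat u$.
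\item On $[T,T+h]$, it follows the nominal system with input $Ky$.
\end{itemize}
Its restriction to $[h,T+h]$, shifted by $h$, is the candidate at $t_{k+1}$. On $[0,T]$, the curve is a trajectory of~\eqref{eq:plant} whose disturbance is switched off at time $h$. Lemma~\ref{lem:error} therefore gives
\begin{equation}\label{eq:close}
\norm{y(s)-\hat x(s)}_P\le D/2,\qquad s\in[0,T].
\end{equation}

\begin{assumption}\label{ass:init}
Problem~\eqref{eq:ocp} is feasible at $t_0$.
\end{assumption}

\begin{theorem}[Feasibility]\label{thm:feas}
Let Assumptions~\ref{ass:K} and~\ref{ass:init} hold, and suppose that
\begin{equation}\label{eq:F}
D\le\epsilon-r\le(M-1)\beta r,\qquad e^{-q^*\tau/2}\le\alpha.
\end{equation}
Then~\eqref{eq:ocp} is feasible at every $t_k$.
\end{theorem}
\begin{IEEEproof}
By induction, it suffices to show that the candidate input lies in $\Ucal$ and that $\norm{y(s)}_P\le b(s-h)$ on $[h,T+h]$. Since $h\ge\beta T$,
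\begin{equation}\label{eq:gain}
b(s-h)-b(s)=(M-1)rh/T\ge\epsilon-r.
\end{equation}
On $[h,T]$, \eqref{eq:close}--\eqref{eq:gain} give $\norm{y(s)}_P\le b(s)+\epsilon-r\le b(s-h)$. In particular, $y(T)\in\Omega(\epsilon)$.

On $[T,T+h]$, we then have $Ky\in\Ucal$ and $\norm{y(s)}_P\le\epsilon e^{-q^*(s-T)/2}$ by~\eqref{eq:terminal} and~\eqref{eq:decay}. This bound is convex in $s$, while $b(s-h)$ is affine, so it is enough to compare them at the endpoints. There, $\epsilon\le b(T-h)$ by~\eqref{eq:gain}, and $\epsilon e^{-q^*h/2}\le r=b(T)$ by~\eqref{eq:F}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:feas} is~\cite[Theorem~2]{sun}. The maximum allowable disturbance stated there is $D\le\epsilon-r$ solved for $\rho$. The further hypothesis $M\ge1+D/r$ made there follows from~\eqref{eq:F}. Our proof uses only $D/2\le\epsilon-r$, so twice that disturbance is allowable. It also applies to semidefinite $Q$, provided that~\eqref{eq:terminal} holds and $Q^*\succ0$.
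\end{remark}

\subsection{Stability Analysis}
Put
\[
\theta=\frac{\lmin(Q)}{\lmax(P)}\tau,\quad
\nu=\frac{\lmax(Q)}{\lmin(P)}(T-\tau),\quad
m=(1-\beta)M+\beta,
\]
so that $b(\tau)=mr$. After multiplication by $\tau$, the stability condition of~\cite{sun} says that, for some positive integer $n$,
\begin{equation}\label{eq:S}
X:=\nu D(D+2mr)+D^2\le\frac{n}{n+1}\,\theta(r-d)^2.
\end{equation}
Theorem~3 of~\cite{sun}, with the two sets as specified in its proof, asserts that~\eqref{eq:F} and~\eqref{eq:S} imply finite-time entry into $\Omega(r)$ and $\limsup_{t\to\infty}\norm{x(t)}_P^2\le\bar\epsilon$, where
\begin{equation}\label{eq:printed}
\bar\epsilon=\frac{d^2}{\tau}+\frac{D^2+4\nu rD}{\theta}.
\end{equation}
(The notation of~\cite{sun} also allows $\bar\epsilon$ to be read as a bound on $\norm{x}_P$, but it is derived there as a bound on the square.) Section~\ref{sec:example} refutes both assertions under either reading.

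The corrected theorem uses four constants that do not depend on $\rho$. Choose $c\ge1$ such that
\begin{equation}\label{eq:c}
-2x^\top Pf(x,u)\le c\,\ell(x,u)\quad\text{on }\Omega(Mr)\times\Ucal.
\end{equation}
This is possible because $Q,R\succ0$ and, on this compact set, $\norm{f(x,u)}$ is at most a constant times $\norm{x}+\norm{u}$. Set
\begin{gather*}
C=1+\nu m^2+\frac{T-\tau}{r^2}\max_{u\in\Ucal}\norm{u}_R^2,\\
\gamma=\Big(1+\frac\theta C\Big)^{-1/2}<1,\qquad
g=\frac12+\frac{\sqrt{c(1+\nu)}}{2(1-\gamma)}.
\end{gather*}

\begin{theorem}[Stability]\label{thm:stab}
Let Assumptions~\ref{ass:K} and~\ref{ass:init} and the conditions~\eqref{eq:F} hold, with $Q,R\succ0$.
\begin{enumerate}
\item If~\eqref{eq:S} holds and, in addition,
\begin{equation}\label{eq:A}
2D\le\theta(r-d),
\end{equation}
then the state enters $\Omega(r)$ no later than $t_0+(1+J_0/\sigma)T$, where $\sigma=\theta(r-d)^2/(2n+2)$.
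\item Whether or not~\eqref{eq:S} and~\eqref{eq:A} hold, the state converges exponentially to $\Omega(gD)$:
\begin{equation}\label{eq:iss}
\norm{x(t)}_P\le\gamma^k\sqrt{cJ_0}+gD,\qquad t\in[t_k,t_{k+1}].
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
On pairs of state and input curves, define the seminorm
\[
N(x,u)=\Big(\int_\tau^T\ell(x,u)\dd s+\norm{x(T)}_P^2\Big)^{1/2}.
\]
Let $W_k=N(\hat x,\hat u)^2$ and $z_k=\min_{[0,\tau]}\norm{\hat x}_P$. Both parts rest on
\begin{equation}\label{eq:two}
J_k\ge W_k+\theta z_k^2,\qquad J_{k+1}\le N(y,\hat u)^2.
\end{equation}
The first inequality comes from splitting the optimal cost at $\tau$. For the second, \eqref{eq:tail} bounds the cost of the candidate by $\int_h^T\ell(y,\hat u)\dd s+\norm{y(T)}_P^2$, and $h\ge\tau$.

Step 1: Entry. We have $\norm{\hat x}_P\le mr$ on $[\tau,T]$ and $\norm{\hat x(T)}_P\le r$. Expanding the squares in $N(y,\hat u)^2$ and using~\eqref{eq:close} gives
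\[
J_{k+1}-W_k\le\nu\tfrac D2\big(\tfrac D2+2mr\big)+\tfrac D2\big(\tfrac D2+2r\big)\le\tfrac X2+rD.
\]
Condition~\eqref{eq:A} implies $d<r$. By~\eqref{eq:S} and~\eqref{eq:A},
\begin{equation}\label{eq:additive}
\begin{split}
J_{k+1}-W_k&\le\tfrac12\theta(r-d)^2-\sigma+\tfrac12\theta r(r-d)\\
&\le\theta(r-d/2)^2-\sigma.
\end{split}
\end{equation}
If the state avoids $\Omega(r)$ on $[t_k,t_{k+1}]$, then $z_k\ge r-d/2$ by Lemma~\ref{lem:error}. In that case~\eqref{eq:two} and~\eqref{eq:additive} give $J_{k+1}\le J_k-\sigma$. Costs are nonnegative, so this cannot happen for all $k=0,\dots,\lfloor J_0/\sigma\rfloor$. Part~1 follows.

Step 2: Convergence. We claim that
\begin{equation}\label{eq:switch}
z_k^2\ge\min\{W_k,r^2\}\ge W_k/C.
\end{equation}
The second inequality holds because the constraints give $W_k\le Cr^2$. For the first, we may assume $z_k\le r$. Follow $\hat u$ up to a time $s_0\le\tau$ at which $\norm{\hat x(s_0)}_P=z_k$, and apply the feedback $K$ afterwards. This input is admissible, since the state remains in $\Omega(r)$ after $s_0$ and $b\ge r$. By~\eqref{eq:tail}, its cost from $s_0$ onward is at most $z_k^2$. By optimality the same is true of $\hat u$, and hence $W_k\le z_k^2$.

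Now~\eqref{eq:two} and~\eqref{eq:switch} give $W_k\le\gamma^2J_k$. By the triangle inequality for $N$ and~\eqref{eq:close},
\[
\sqrt{J_{k+1}}\le\sqrt{W_k}+N(y-\hat x,0)\le\gamma\sqrt{J_k}+\tfrac D2\sqrt{1+\nu}.
\]
Iteration yields
\[
\sqrt{J_k}\le\gamma^k\sqrt{J_0}+\frac{D\sqrt{1+\nu}}{2(1-\gamma)}.
\]
Finally, integrating~\eqref{eq:c} along $\hat x$ gives
\[
\norm{\hat x(s)}_P^2\le\norm{\hat x(T)}_P^2+c\int_s^T\ell(\hat x,\hat u)\dd t\le cJ_k.
\]
By~\eqref{eq:close}, $\norm{x(t)}_P\le\sqrt{cJ_k}+D/2$ on $[t_k,t_{k+1}]$, which proves~\eqref{eq:iss}. The decay is exponential in $t$ because $\tau\le t_{k+1}-t_k\le T$.
\end{IEEEproof}

The next result gives cases in which the assertions of~\cite{sun} hold unchanged.

\begin{corollary}\label{cor:recover}
Let Assumptions~\ref{ass:K} and~\ref{ass:init}, \eqref{eq:F} and~\eqref{eq:S} hold.
\begin{enumerate}
\item If $d\le r$, and either $\nu m\ge1$ or $\theta\ge4$, then~\eqref{eq:A} holds, so the state enters $\Omega(r)$ in finite time.
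\item If $g^2\theta D\le4\nu r$, then $\limsup_{t\to\infty}\norm{x(t)}_P^2\le\bar\epsilon$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
If $\nu m\ge1$, then $2rD\le X\le\theta r(r-d)$. If $\theta\ge4$, then $D\le\sqrt X\le\sqrt\theta(r-d)\le\theta(r-d)/2$. For part~2, use~\eqref{eq:iss} and $(gD)^2\le4\nu rD/\theta\le\bar\epsilon$.
\end{IEEEproof}

\begin{remark}
The inequality $d\le r$ is used tacitly in~\cite{sun}, where the lower bound $r-d$ is squared. The design simulated there has $\nu m\approx3.9$. Also, $d$ and $D$ are proportional to $\rho$. With all other data fixed, \eqref{eq:S}, \eqref{eq:A} and $g^2\theta D\le4\nu r$ therefore hold for all sufficiently small $\rho$, and then so do both assertions of~\cite[Theorem~3]{sun}.
\end{remark}

\begin{remark}
Under~\eqref{eq:S} and~\eqref{eq:A}, the limit radius $gD$ may be computed with $C=1$. Indeed, \eqref{eq:two}--\eqref{eq:switch} give
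\[
W_{k+1}+\theta\min\{W_{k+1},r^2\}\le W_k+\theta r^2-\sigma,
\]
so $W_{k+1}\le\max\{r^2,W_k-\sigma\}$. Thus $W_k\le r^2$ for all large $k$, and from then on~\eqref{eq:switch} holds with $C=1$.
\end{remark}

\begin{remark}
The triggering rule enters the proofs only through $\tau\le t_{k+1}-t_k\le T$. Both theorems hold for any sampling sequence with this property.
\end{remark}

\section{A Counterexample}\label{sec:example}
The stability proof in~\cite{sun} bounds $\norm{y(T)}_P^2-\norm{\hat x(T)}_P^2$ by $\norm{y(T)-\hat x(T)}_P^2$. This omits a cross term of first order in $\rho$, which is the term $rD$ in Step~1 above. We show that the omission affects the theorem itself.

Let $\varphi:\mathbb R\to[0,1]$ be smooth and supported in $[-10^{-6},10^{-6}]$, with $\varphi(0)=1$. For small $\mu>0$, consider
\begin{equation}\label{eq:example}
f(x,u)=\mu\big[-x+100\,u\,\varphi(x+u)\big],\qquad\Ucal=[-2,2],
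\end{equation}
with the design
\begin{gather*}
Q=\mu,\quad R=200.5\mu,\quad K=-1,\quad P=1,\\
L=T=M=2,\quad\beta=\tfrac12,\quad\epsilon=1/\alpha=1+100\mu.
\end{gather*}
The initial state is $x_0$, and the disturbance is $\omega\equiv\rho=\mu x_0$.

\begin{proposition}\label{prop:counter}
Let $x_0=1+\mu$ or $x_0=10^{-3}$. For all sufficiently small $\mu$, every hypothesis of~\cite[Theorem~3]{sun} holds, and the closed-loop state is $x(t)\equiv x_0$, although $\bar\epsilon<\min\{x_0,x_0^2\}$. Furthermore:
\begin{enumerate}
\item for $x_0=1+\mu$, the state never enters $\Omega(r)$, and $D\le62\,\theta(r-d)$;
\item for $x_0=10^{-3}$, condition~\eqref{eq:A} holds.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Throughout, $\mu$ is taken sufficiently small.

Step 1: The design conditions. The gradient of $f$ is $O(\mu)$ uniformly on $\mathbb R\times\Ucal$, so $2$ is a Lipschitz constant. We have $A=-\mu$, $B=100\mu$, $f(x,Kx)=-101\mu x$ and $Q^*=201.5\mu$. Hence $P=1$ solves the Lyapunov equation of Lemma~\ref{lem:terminal} with $\kappa=\mu/4$, and~\eqref{eq:terminal} holds. The remaining constants are
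\begin{gather*}
r=\tau=1,\qquad\theta=\nu=\mu,\qquad m=\tfrac32,\\
d=(e^2+1)\mu x_0,\qquad D=(e^4+e^2)\mu x_0,
\end{gather*}
where $e^4+e^2<62$. The conditions~\eqref{eq:F} become $D\le100\mu\le\frac12$ and $\ln(1+100\mu)\le100.75\mu$, which are true. Condition~\eqref{eq:S} holds with $n=1$, since its left side is $O(\mu^2)$ and its right side is $\mu/2+O(\mu^2)$.

Step 2: The optimal input at $x_0$ is zero. The zero input gives the prediction $x_0e^{-\mu s}$. This function is convex and satisfies~\eqref{eq:funnel} at $s=0$ and $s=2$. It is therefore admissible, and Assumption~\ref{ass:init} holds.

Let $p(s)=\frac12(1+e^{-2\mu(2-s)})$. On $[0,2]$ we have $0<p\le1$, $p(2)=1$ and $\dot p=2\mu p-\mu$. Along any nominal trajectory from $x_0$,
\[
\frac{\mathrm d}{\mathrm ds}(px^2)=-\mu x^2+200\mu\,p\,x\,u\,\varphi(x+u).
\]
The cost of the trajectory thus equals
\begin{equation}\label{eq:verify}
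p(0)x_0^2+\mu\int_0^2\big[200.5\,u^2+200\,p\,x\,u\,\varphi(x+u)\big]\dd s.
\end{equation}
Since $|f|\le\mu(|x|+200)$, every such trajectory satisfies $x\ge5\cdot10^{-4}$ on $[0,2]$. Wherever $\varphi(x+u)\ne0$, we then have $|u|\ge x-10^{-6}\ge0.998x$, and so $200.5|u|>200x$. Hence the integrand in~\eqref{eq:verify} is positive whenever $u\ne0$, and it vanishes when $u=0$. The unique minimizer, up to a null set, is $u=0$.

Step 3: The closed loop. As $f(x_0,0)+\omega=0$, the state stays at $x_0$, and the same problem is solved at each sampling instant. The remaining claims follow from $r=1$, from $\bar\epsilon=d^2+D^2/\mu+4D=O(\mu)$, and from
\[
\frac{D}{\theta(r-d)}=(e^4+e^2)x_0+O(\mu).
\]
\end{IEEEproof}

By the first case, \eqref{eq:A} cannot be dropped from Theorem~\ref{thm:stab}, or even weakened to $D\le62\,\theta(r-d)$. By the second, the level~\eqref{eq:printed} must be replaced even when~\eqref{eq:A} holds. The example does not rely on $L$ being a loose bound. Replacing $\varphi(z)$ by $\varphi(\lambda z)$ for a suitable $\lambda\ge1$ makes $2$ the least Lipschitz constant in $x$ and leaves the other steps unchanged.

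\section{Conclusion and Future Work}\label{sec:conclusion}
We have treated the actual state and its nominal continuation as one disturbed trajectory. The feasibility theorem of~\cite{sun} then reduces to a Gronwall estimate and a comparison at two endpoints. The stability theorem of~\cite{sun} is false as stated. For positive definite weights, the two inequalities~\eqref{eq:two} give exponential convergence to $\Omega(gD)$ under the feasibility conditions, and finite-time entry into the terminal set when~\eqref{eq:S} and~\eqref{eq:A} also hold. We have not determined the best constant in~\eqref{eq:A}, nor whether this condition can be weakened for plants that are affine in the input.

\begin{thebibliography}{9}
\bibitem{sun}
Q.~Sun, J.~Chen, and Y.~Shi, ``Integral-type event-triggered model predictive control of nonlinear systems with additive disturbance,'' arXiv:1805.04495. Statements and numbering refer to the arXiv text with full proofs.

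\bibitem{michalska}
H.~Michalska and D.~Q. Mayne, ``Robust receding horizon control of constrained nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~38, no.~11, pp.~1623--1633, 1993.

\bibitem{chen}
H.~Chen and F.~Allg\"ower, ``A quasi-infinite horizon nonlinear model predictive control scheme with guaranteed stability,'' \emph{Automatica}, vol.~34, no.~10, pp.~1205--1217, 1998.

\bibitem{eqtami}
A.~Eqtami, D.~V. Dimarogonas, and K.~J. Kyriakopoulos, ``Novel event-triggered strategies for model predictive controllers,'' in \emph{Proc. IEEE Conf. Decision and Control and European Control Conf.}, 2011.

\bibitem{li}
H.~Li and Y.~Shi, ``Event-triggered robust model predictive control of continuous-time nonlinear systems,'' \emph{Automatica}, vol.~50, no.~5, pp.~1507--1513, 2014.

\bibitem{yu}
S.~Yu, M.~Reble, H.~Chen, and F.~Allg\"ower, ``Inherent robustness properties of quasi-infinite horizon nonlinear model predictive control,'' \emph{Automatica}, vol.~50, no.~9, pp.~2269--2280, 2014.

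\bibitem{liao}
D.~Liao-McPherson, T.~Skibik, J.~Leung, I.~Kolmanovsky, and M.~M. Nicotra, ``An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization,'' arXiv:2009.12294, 2020.

\bibitem{hashimoto}
K.~Hashimoto, S.~Adachi, and D.~V. Dimarogonas, ``Event-triggered intermittent sampling for nonlinear model predictive control,'' \emph{Automatica}, vol.~81, pp.~148--155, 2017.

\bibitem{grimm}
G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, ``Model predictive control: For want of a local control Lyapunov function, all is not lost,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~5, pp.~546--558, 2005.
\end{thebibliography}

\end{document}
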